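# Polynomial-Size Linear Programs for Rank-Dependent Models with Uncertain Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a linear program must be to represent a distributionally robust rank-dependent model with concave probability weighting. With $m$ states, the exact robust counterpart of Jin, Laeven and den Hertog has about $2^m$ constraints, and their piecewise-linear approximation needs about $m\epsilon^{-1/2}$ for accuracy $\epsilon$. The first is exponential in the number of states, the second in the number of correct digits. We remove both exponentials at once. For a class of piecewise analytic distortion functions that contains all their concave examples, we construct a linear robust counterpart with $O(m^4\log^{10}(m/\epsilon))$ inequalities. It can be combined with any polyhedral ambiguity set and with the standard $\phi$-divergences and utility functions. For piecewise polynomial distortions and arbitrary rational probabilities, the construction gives an exact linear formulation of the nominal model whose size is polynomial in the input length. The method writes the slack of every constraint as a sum of non-negative periodic splines. We also prove that order $m^2$ inequalities are necessary at high accuracy, and that no finite degree of smoothness guarantees polylogarithmic dependence on $1/\epsilon$.

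*OR/MS Classification*: Programming: Linear, Stochastic. Decision analysis: Risk.

## 1 Introduction

A decision-maker may weight probabilities non-linearly, and may also doubt the probabilities themselves. Rank-dependent utility (Quiggin, 1982; Yaari, 1987) describes the first trait through a distortion function $h$. The multiple priors model (Gilboa and Schmeidler, 1989) describes the second through an ambiguity set $\mathcal Q$. On $m$ states, the two together lead to the problem

$$\min_{a\in\mathcal A}\ \sup_{q\in\mathcal Q}\ \rho_{h,q}(y(a)),\qquad y_i(a)=-u(f_i(a)).\tag{P}$$

Here $f_i(a)$ is the outcome of decision $a$ in state $i$, $u$ is a utility function, and $\rho_{h,q}$ is the rank-dependent evaluation defined in (1).

Robust optimization treats such a problem by deriving a *robust counterpart*: a finite system of standard constraints that can be inserted into a larger model. For expected utility, small counterparts are well known (Ben-Tal et al., 2013). For distorted probabilities, Postek et al. (2016) left the question open.

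Jin, Laeven and den Hertog (2025), henceforth JLH, gave two answers for concave $h$. Their exact counterpart has a term for each non-trivial subset of the states. Their approximate counterpart replaces $h$ by $K$ linear pieces and has $O(mK)$ constraints. If $h$ has non-zero curvature on an interval, accuracy $\epsilon$ forces $K$ to be of order $\epsilon^{-1/2}$. Neither size is polynomial in $m$ and $\log(1/\epsilon)$.

The constraints can be separated by sorting, so the ellipsoid method is efficient. That does not imply that a small formulation exists, as the matching polytope shows (Rothvoss, 2017). We prove that a small formulation does exist, and that it can be taken linear.

Our main results are as follows.

- For every *regular* concave distortion (Definition 2), the composite uncertainty set has an $\epsilon$-accurate linear description with $O(m^4\log^{10}(m/\epsilon))$ inequalities. The probabilities $q$ are variables of this description, so one description serves all ambiguity sets (Theorem 1).
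- With a $\phi$-divergence ambiguity set and a non-linear utility, the whole of (P) becomes one linear program of comparable size (Theorem 2).
- For piecewise polynomial $h$ and rational data, the nominal model and the variation-distance model have *exact* linear counterparts. Their size is polynomial in $m$, the number and degree of the pieces, and the bit length of the probabilities (Theorem 3).
- At high accuracy, order $m^2$ inequalities are needed. Moreover, bounds on finitely many derivatives of $h$ cannot replace regularity (Propositions 2 and 3).

We know of no earlier linear formulation for this class whose size is polynomial in both $m$ and $\log(1/\epsilon)$. The exponents are large, and we make no claim of numerical superiority at modest accuracy.

### 1.1 Related Literature

When all states are equally likely, the uncertainty set of a distortion risk measure is a permutahedron. Bertsimas and Brown (2009) use this to obtain a compact linear counterpart, and sorting networks reduce the size to $O(m\log m)$ (Goemans, 2015; Kaibel and Pashkovich, 2011). Probabilities with common denominator $D$ reduce to this case by replicating states, at a cost polynomial in $D$. Theorem 3 is polynomial in $\log D$. A separate line of work derives worst-case laws for structured ambiguity sets; recent examples are Gao et al. (2026) and Liu et al. (2026).

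The model for our result is the theorem of Ben-Tal and Nemirovski (2001), by which second-order cones have polyhedral approximations of size logarithmic in $1/\epsilon$. Ye and Xie (2021) study the exponential cone. Such results, applied cone by cone to the exact counterpart of JLH, leave its $2^m$ terms in place. Bogomolov et al. (2015) describe the convex hull of $D$ equally spaced points on the moment curve of degree $d$ with $(O(\log D))^{\lfloor d/2\rfloor}$ inequalities. For distortion curves, our dependence on the degree is polynomial.

Several ingredients of our proof are borrowed. Formulations correspond to non-negative factorizations of slacks (Yannakakis, 1991). Sums of maxima can be handled by adjustable auxiliary variables (Gorissen and den Hertog, 2013). Distant parts of a convex boundary can share factors (Kwan et al., 2022). Hashing modulo primes is classical (Fredman et al., 1984), and perfect hash families were used in extended formulations by Kaibel et al. (2012). The new step is a telescoping identity in which the errors caused by hashing at one scale are absorbed by curvature at the next coarser scale.

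Section 2 fixes notation and Section 3 states the counterparts. Section 4 gives the construction, Section 5 the lower bounds, and Section 6 some open questions. The proofs are collected in the Electronic Companion.

## 2 Setup and Notation

### 2.1 Rank-Dependent Evaluation

Let $m\ge2$, let $\Delta_m$ be the probability simplex, and write $q(J)=\sum_{i\in J}q_i$ for $J\subseteq[m]=\{1,\dots,m\}$. A *distortion* is a non-decreasing map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. For a vector of utility losses $y\in\mathbb R^m$, put

$$\rho_{h,q}(y)=\min y+\int_{\min y}^{\max y}h\big(q(\{i:y_i>t\})\big)\,dt,\tag{1}$$

and let $\operatorname{osc}(y)=\max y-\min y$.

For a concave function $g$ on $[0,1]$ with $g(0)\ge0$, define

$$\mathcal V_g=\{(q,\bar q)\in\Delta_m\times\mathbb R^m:\ \bar q(J)\le g(q(J))\ \ \forall J\subseteq[m]\},\qquad \mathcal U_g=\mathcal V_g\cap(\Delta_m\times\Delta_m).$$

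For a concave distortion $h$, the set $\mathcal U_h$ is the composite uncertainty set of JLH without the divergence constraint. By Denneberg (1994, Proposition 10.3),

$$\rho_{h,q}(y)=\max\{\bar q^Ty:\ (q,\bar q)\in\mathcal U_h\}.\tag{2}$$

Let $\phi$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$ and $\phi(0)=\lim_{t\downarrow0}\phi(t)$. For $p\in\Delta_m$ with smallest entry $p_{\min}>0$, the divergence ball is

$$\mathcal D_\phi(p,r)=\Big\{q\in\Delta_m:\ \sum_ip_i\phi(q_i/p_i)\le r\Big\}.$$

### 2.2 Linear Formulations

A polyhedron has *size* at most $n$ if it is the projection of a set defined by $n$ linear inequalities and any number of linear equations. After elimination, the number of auxiliary variables can also be taken to be at most $n$.

**Definition 1.** A polyhedron $P$ is *$\epsilon$-accurate* for $h$ if $\mathcal U_h\subseteq P\subseteq\mathcal U_{h+\epsilon}$.

Such a polyhedron gives a safe robust counterpart with a controlled error.

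**Lemma 1.** *Let $P$ have size $n$ and be $\epsilon$-accurate for a concave distortion $h$. Let $\mathcal Q\subseteq\Delta_m$ be a non-empty polyhedron of size $n'$, and put*

$$R(y)=\max\{\bar q^Ty:\ (q,\bar q)\in P,\ q\in\mathcal Q\}.$$

*Then the epigraph of $R$ has size at most $n+n'+1$, and*

$$0\le R(y)-\sup_{q\in\mathcal Q}\rho_{h,q}(y)\le\epsilon\operatorname{osc}(y)\qquad\text{for all }y\in\mathbb R^m.$$

### 2.3 Regularity

**Definition 2.** A function on a compact interval is *regular* if it is Hölder continuous and there are a finite set $E$ containing the endpoints, and constants $c\in(0,1)$ and $C$, with the following property. For each $t\notin E$, its restriction to $\{t':|t'-t|<c\operatorname{dist}(t,E)\}$ extends holomorphically to the complex disc with that diameter, and the extension is bounded by $C$.

A divergence function $\phi$ is *regular* if this extension property holds on $(0,\infty)$, with $0\in E$ and with the bound $C(t+1/t)^C$.

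Kinks and infinite slopes at the endpoints are allowed.

**Lemma 2.** *(a) The following are regular: all concave distortions and all divergence functions tabulated by JLH, and the Wang (2000) transform.*

*(b) Let $0<\delta\le1/2$. A regular function is uniformly within $\delta$ of a piecewise polynomial with $O(\log(1/\delta))$ pieces of degree $O(\log(1/\delta))$. For a regular divergence function on $[1/\Lambda,\Lambda]$, the same holds with $O(\log(\Lambda/\delta))$.*

The tabulated distortions include CVaR, the Gini principle, dual moments, proportional hazards, MAXMINVAR and the lookback transform. The divergences include Kullback–Leibler, Burg, both $\chi^2$-distances, Hellinger, variation and Cressie–Read.

## 3 Linear Robust Counterparts of Rank-Dependent Models

### 3.1 Regular Distortion Functions

The following is the main result.

**Theorem 1.** *Let $h$ be a regular concave distortion. For all $m\ge2$ and $0<\epsilon\le1/2$, there is an $\epsilon$-accurate polyhedron for $h$ of size at most*

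$$C_h\,m^4\log^{10}(m/\epsilon),$$

*where $C_h$ depends only on $h$.*

By Lemma 1, this covers every polyhedral ambiguity set, such as a moment set or a Wasserstein ball on the $m$ states. The evaluation may appear in the objective or in a constraint, and the decisions may be integer.

With $m=2$, the same construction approximates the graph of a single concave function. It therefore linearizes $u$ and $\phi$ as well.

**Theorem 2.** *Consider (P) with $\mathcal Q=\mathcal D_\phi(p,r)$ and $r>0$. Let $\mathcal A$ be a non-empty polytope, and let the $f_i$ be concave and piecewise linear, all described by $n_0$ inequalities. Let $u$ be non-decreasing, concave and regular on a compact interval that contains all outcomes. Let $h$ be concave, and let $h$ and $\phi$ be regular.*

*For $0<\epsilon\le1/2$, there is a linear program with at most*

$$n_0+C_{u,h,\phi}\,m^4\log^{10}\frac1{\epsilon\,p_{\min}\min\{r,1\}}$$

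*inequalities whose value is within $\epsilon$ of that of (P), and whose optimal decisions are $\epsilon$-optimal for (P).*

### 3.2 Exact Counterparts

A *$(K,d)$-spline* is a continuous function on $[0,1]$ with at most $K$ polynomial pieces of degree at most $d$. We take $d\ge2$ throughout. For an integer $D\ge2$, put

$$L=\lceil\log_8(D+1)\rceil,\qquad \Sigma=Kd^3m^4L^5\log(2mL).\tag{3}$$

**Theorem 3.** *Let the concave distortion $h$ be a $(K,d)$-spline. Suppose that $p\in\Delta_m$ and $r\ge0$ are such that $r/2$ and all $p_i$ are multiples of $1/D$. Then*

$$\Big\{(y,c):\ \sup_{q\in\Delta_m,\ \|q-p\|_1\le r}\rho_{h,q}(y)\le c\Big\}$$

*is a polyhedron of size $O(\Sigma)$, with an absolute implied constant.*

The case $r=0$ is the nominal model.

**Example 1.** For the dual moment $h(t)=1-(1-t)^d$, the evaluation is the expected maximum of $d$ independent copies of the loss. Writing out this expectation gives $m^d$ terms. Theorem 3 gives an exact formulation that is polynomial in $m$, $d$ and $\log D$ together.

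## 4 Constructing the Counterpart: Periodic Splines

### 4.1 Piecewise Polynomial Distortion Functions

For a concave spline $g$, let $g_D$ be the minimum of its tangents at $0,1/D,\dots,1$. At a knot we use the right derivative, and at $1$ the left derivative. Then $g_D\ge g$, with equality on the grid.

**Theorem 4.** *Let $g$ be a concave $(K,d)$-spline with $g(0)\ge0$. There is a polyhedron $P$ of size $O(\Sigma)$ such that*

$$\mathcal V_g\subseteq P\subseteq\mathcal V_{g_D}.$$

*If the knots and coefficients of $g$ are rational, such a polyhedron of size $O(mL\Sigma)$ can be constructed deterministically, in time polynomial in $m$, $d$, $\log D$ and the encoding length of $g$.*

It is convenient to work in grid units. Put $G(t)=g(t/D)$ for $t\in[0,D]$, and represent a subset of states by $z\in\{0,1\}^m$. The constraints of $\mathcal V_{g_D}$ say that the slack

$$S(x,z)=G(x)+G'(x)\,(D\,q^Tz-x)-\bar q^Tz\tag{4}$$

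is non-negative for all $x\in\{0,\dots,D\}$ and all $z$.

### 4.2 The Formulation

A *cell* is a set $I=\{b,\dots,b+s-1\}$ of integers, where the *length* $s$ is one of $1,8,\dots,8^L$ and $s$ divides $b$. Its *index* is $b/s$, and its *window* is the real interval $W_I=[b-4s,b+4s]$. If $I\subseteq I'$, then $W_I\subseteq W_{I'}$.

We call $I$ *tame* if $W_I$ lies within one piece of $G$, and the curvature $w=-G''$ of that piece satisfies

$$w(b)>0,\qquad \sum_{n\ge1}\frac{|w^{(n)}(b)|}{n!}(4s)^n\le\frac{w(b)}{10}.\tag{5}$$

**Lemma 3.** *There is a collection $\mathcal B$ of $O(Kd^2L)$ cells in $\{0,\dots,D\}$, each tame or a singleton, such that every tangent of $G$ at a grid point is the tangent at some point of these cells.*

Next we choose the periods. A positive integer $N$ *separates* $\tau\in\{0,\dots,D\}^m$ if, for each length $s$, the integers $k$ with $\min_j|k-\tau_j/s|<40$ are pairwise incongruent modulo $N$.

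**Lemma 4.** *There is a set $\mathcal N$ of primes, with $\sum_{N\in\mathcal N}N=O(m^3L^3\log(2mL))$, such that every $\tau$ is separated by some $N\in\mathcal N$. At the cost of a factor $O(mL)$ in this bound, $\mathcal N$ can be an explicit initial segment of the primes.*

Let $\mathcal K$ be the cone of functions on $\mathbb Z$ generated by the periodic splines

$$x\mapsto\mathbf 1\big[\lfloor x/s\rfloor\equiv k\ (\mathrm{mod}\ 8N)\big]\,\big(1\pm\{x/s\}^n\big).\tag{6}$$

Here $\{\cdot\}$ is the fractional part, $s$ is a length, $N\in\mathcal N$, $0\le k<8N$ and $1\le n\le d$. Every function in $\mathcal K$ is non-negative, and $\mathcal K$ contains the non-negative constants.

We define $P$ as the set of $(q,\bar q)\in\Delta_m\times\mathbb R^m$ with the following property. For each $I_0\in\mathcal B$ there are $\lambda_1,\mu_1,\dots,\lambda_m,\mu_m\in\mathcal K$ such that, for all $x\in I_0$,

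$$\mu_i(x)-\lambda_i(x)=\bar q_i-Dq_iG'(x)\quad(i\in[m]),\qquad \sum_i\mu_i(x)=G(x)-xG'(x).\tag{7}$$

These are linear equations in $q$, $\bar q$ and the coefficients of the generators. The only inequalities are sign constraints. By comparing coefficients in $z$, we see that (7) is equivalent to

$$S(x,z)=\sum_i\big(z_i\lambda_i(x)+(1-z_i)\mu_i(x)\big)\qquad\text{on }I_0\times\{0,1\}^m.\tag{8}$$

Hence $P\subseteq\mathcal V_{g_D}$.

**Remark 1.** In Lemma 5 of JLH, the analogue of $\mu_i$ is a table with one variable per tangent. We replace the table by a decision rule in $\mathcal K$.

### 4.3 Why Periodic Splines Suffice

The core of the proof is that this restriction loses no point of $\mathcal V_g$.

**Proposition 1.** *We have $\mathcal V_g\subseteq P$.*

The idea is as follows. At an extreme point of $\mathcal V_g$, the slack on a tame cell is small only near $m$ contact points. At scale $s$, we keep the local part of the slack near those points, repeat it with period $Ns$, and use the constant $s^2$ everywhere else.

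Repetition creates false copies, of magnitude $O(s^2)$. Separation keeps them away from the contact points, so curvature leaves enough room to absorb them. The differences between successive scales are then non-negative periodic splines, and they telescope to the slack.

### 4.4 General Concave Functions

A piecewise polynomial approximant need not be concave, or even continuous. The next lemma repairs this, and connects Lemma 2 with Theorem 4.

**Lemma 5.** *Let $h:[0,1]\to[0,1]$ be concave and continuous, with modulus of continuity $\omega$. Suppose $[0,1]$ is divided into $K$ intervals, on each of which $h$ is within $\delta\in(0,1]$ of a polynomial of degree at most $d$. Then there is a concave $(2K,d)$-spline $g$ such that, for every $D\ge2$,*

$$h\le g\le g_D\le h+18d^6\delta^{1/3}+2\omega(1/D).$$

## 5 Lower Bounds

With fixed equal probabilities, a nearly linear number of inequalities suffices. This is no longer possible once the probabilities are variables.

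**Proposition 2.** *Let $h$ be a concave distortion with a continuous, negative second derivative on some interval. There is $c_h>0$ such that, for $m\ge4$ and $\epsilon\le c_hm^{-6}$, every $\epsilon$-accurate polyhedron for $h$ has size at least $\frac12(\lfloor m/2\rfloor-1)^2-1$.*

Theorem 1 also needs more than finite smoothness.

**Proposition 3.** *Fix an integer $k\ge2$. There is $c_k>0$ with the following property. For every sufficiently small $\epsilon$ and every $m\ge2$, some concave distortion whose first $k$ derivatives are bounded by $2$ has no $\epsilon$-accurate polyhedron of size less than*

$$c_k\,\epsilon^{-1/(2k)}\big/\sqrt{\log(1/\epsilon)}.$$

For this class, Taylor approximation, Lemma 5 and Theorem 4 give size $O(m^4\epsilon^{-3/k})$ up to logarithms. The worst-case exponent of $1/\epsilon$ is thus of order $1/k$.

## 6 Concluding Remarks

For the standard concave distortions, robust rank-dependent models have linear counterparts whose size is polynomial in both the number of states and the number of correct digits. The exponentially many subset constraints are therefore not an obstacle to a compact formulation at any prescribed precision.

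Two questions remain open. At high accuracy, the best exponent of $m$ lies between $2$ and $4$, and we have not determined it. Also, each extreme point uses only one modulus and few of the generators (6). Generating these on demand might lead to a practical method, but we have not tested this.

# Electronic Companion

## EC.1 Proofs for Section 2

**Proof of Lemma 1.** The lower bound follows from (2). For $(q,\bar q)\in P$, we have

$$\bar q^Ty=\min y+\int_{\min y}^{\max y}\bar q(\{i:y_i>t\})\,dt\le\rho_{h,q}(y)+\epsilon\operatorname{osc}(y).\tag{EC.1}$$

The value $R(y)$ is that of a feasible, bounded linear program with $n+n'$ inequalities. So $R(y)\le c$ holds exactly when some dual feasible solution has value at most $c$. This condition consists of linear equations, $n+n'$ sign constraints and one further inequality. ∎

**Proof of Lemma 2.** (a) Between finitely many kinks, the tabulated functions are composed of polynomials, real powers and logarithms. For the distortions, powers and logarithms are applied to $t$, $1-t$ and $1-(1-t)^n$. For the divergences, they are applied to $t$ and $\pm(t-1)$. For small $c$, each such argument stays within relative error $1/2$ of its positive central value on the discs of Definition 2. The principal branches therefore give extensions with the required bounds. The distortions are plainly Hölder continuous.

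The Wang transform is $h(t)=\Phi(\Phi^{-1}(t)+\nu)$, where $\Phi$ is the standard normal distribution function. It is Hölder continuous because $\int_0^1(h')^2=e^{\nu^2}$.

Put $x=\Phi^{-1}(t)$ and $\varrho=1/(4+4|x|)$. On the disc $|\zeta-x|\le\varrho$, we have $|\Phi'(\zeta)/\Phi'(x)-1|\le e^{1/4}-1<1/2$. So $\Phi$ is injective there, and by Rouché's theorem its image contains the disc of radius $\varrho\Phi'(x)/2$ about $t$. By the Gaussian tail bound, this radius is at least a constant times $\min\{t,1-t\}$. Finally, $\Phi$ is bounded on the strip $|\operatorname{Im}\zeta|\le1$.

(b) By Cauchy's estimates, the Taylor polynomial of degree $d$ at $t$ has error at most $C2^{-d}$ within distance $\frac c2\operatorname{dist}(t,E)$ of $t$. The points at distance at least $\eta$ from $E$ are covered by $O(\log(1/\eta))$ such intervals. On the remaining intervals, use constants. By Hölder continuity, $\eta=\delta^{O(1)}$ suffices.

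A regular divergence function is bounded by $(2\Lambda)^{O(1)}$ on $[1/(2\Lambda),2\Lambda]$. By convexity, so is its Lipschitz constant on $[1/\Lambda,\Lambda]$. The same argument now applies. ∎

## EC.2 Proofs for Section 4

**Proof of Lemma 3.** Integer endpoints of pieces are taken as singletons. For the interior of an affine piece, one grid point suffices.

Consider a piece on which $w$ is not identically zero. Let $I$ be a cell meeting its interior. Suppose $b$ is at distance at least $50ds$ from both endpoints of the piece and from every complex zero $\zeta_i$ of $w$. Then $W_I$ lies in the piece, and $w(b)>0$. Expanding

$$\frac{w(b+v)}{w(b)}=\prod_i\Big(1-\frac v{\zeta_i-b}\Big)$$

bounds the sum in (5) by $(e^{4/50}-1)w(b)<w(b)/10$. Thus $I$ is tame.

At each length, therefore, only $O(d^2)$ cells that meet the interior of the piece fail to be tame. Start from $\{0,\dots,8^L-1\}$. Discard cells that miss the interior, keep tame cells and singletons, and split every other cell into eight. This yields $O(d^2L)$ cells per piece. ∎

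**Proof of Lemma 4.** Fix $\tau$. At each of the $L+1$ lengths, at most $80m$ integers must be separated. A non-zero difference of two of them has absolute value at most $D+80$, and so has at most $\log_2(D+80)$ prime divisors. Hence at most

$$M=(L+1)(80m)^2\lceil\log_2(D+80)\rceil=O(m^2L^2)$$

primes fail to separate $\tau$.

At least half of the first $2M$ primes separate $\tau$, and each of them is $O(M\log M)$. This proves the second assertion.

For the first, draw $\lceil m\log_2(D+1)\rceil+1=O(mL)$ of these primes independently and uniformly. There are $(D+1)^m$ vectors $\tau$. By the union bound, with probability at least $1/2$ each of them is separated by a prime in the sample. ∎

**Proof of Proposition 1.**

*Step 1: Reduction to greedy vectors.* Fix $q\in\Delta_m$. The set function that equals $g(q(J))$ for $J\ne\emptyset$, and $0$ for $J=\emptyset$, is submodular. By Edmonds (1970), every $\bar q$ with $(q,\bar q)\in\mathcal V_g$ is coordinatewise at most a convex combination of *greedy vectors*. These are the vectors of increments of the set function along an ordering of the states.

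The set $P$ is convex. Lowering $\bar q_i$ adds a non-negative multiple of $z_i$ to $S$, which preserves (8). So it suffices to treat a greedy vector. After relabelling the states, put $t_0=0$ and $t_j=Dq([j])$, so that

$$\bar q_1=G(t_1),\qquad \bar q_j=G(t_j)-G(t_{j-1})\quad(j\ge2).$$

Call the functions $z_i$ and $1-z_i$ *literals*. An affine function that is non-negative on $\{0,1\}^m$ is a non-negative combination of literals. Indeed, it is its minimum plus a non-negative multiple of one literal per coordinate, and $1=z_1+(1-z_1)$. Since $S\ge0$, this proves (8) when $I_0$ is a singleton.

From now on, let $I_0$ be tame, with first point $b_0$ and length $s_0$. Dividing $G$ and $\bar q$ by $w(b_0)$, we may assume that $w(b_0)=1$.

*Step 2: Localizing the slack.* Let $z(t)=z_j$ for $t_{j-1}<t<t_j$, and define

$$A_t(x)=G'(x)-G'(t),\qquad B_t(x)=G(x)+G'(x)(t-x)-G(t).$$

Then $\partial_tB_t=A_t$ almost everywhere. For $[\alpha,\beta]\subseteq[0,D]$, put

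$$S_{[\alpha,\beta]}(x,z)=B_\alpha(x)+\int_\alpha^\beta z(t)A_t(x)\,dt.$$

Substituting the greedy vector in (4) gives

$$S=G(0)(1-z_1)+S_{[0,D]}.\tag{EC.2}$$

For nested intervals $[\alpha,\beta]\subseteq[\alpha',\beta']$, we have

$$S_{[\alpha',\beta']}-S_{[\alpha,\beta]}=\int_{\alpha'}^{\alpha}(1-z(t))(-A_t)\,dt+\int_\beta^{\beta'}z(t)A_t\,dt.\tag{EC.3}$$

For a cell $I\subseteq I_0$, write $S_I$ for $S_{W_I}$. Taking $\alpha=\beta=x$ in (EC.3), and using concavity, shows that $S_I(x,z)\ge0$ for $x\in I$.

*Step 3: Local certificates.* Let $I$ be any cell, with first point $b$ and length $s$, and put $\xi=(x-b)/s$. For a polynomial $\pi=\sum_{n=0}^d\pi_n\xi^n$, let $\|\pi\|_I=\sum_n|\pi_n|$. This norm is submultiplicative, and

$$\|\pi-\pi(b)\|_I\le s\|\pi'\|_I,$$

where the derivative is taken in $x$.

Call $\pi$ *dominant* if $\pi(b)\ge\|\pi-\pi(b)\|_I$. The dominant polynomials form the closed convex cone generated by $1\pm\xi^n$, $1\le n\le d$. The polynomial $\|\pi\|_I-\pi$ is always dominant. Let $\mathcal C_I$ be the convex cone generated by products of a dominant polynomial and a literal.

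Call a cell *active* if it is contained in $I_0$ and the interior of its window contains some $t_j$. We claim that every cell $I\subseteq I_0$ has three properties:

1. $S_W-S_I\in\mathcal C_I$ for every interval $W$ with $W_I\subseteq W\subseteq[0,D]$.
2. $64s^2-S_I\in\mathcal C_I$.
3. $S_I-s^2\in\mathcal C_I$ if $I$ is not active.

By (5), we have $0.9\le w\le1.1$ on $W_{I_0}$. Since $\|x-b_0\|_I\le s_0$, condition (5) also gives $\|w\|_I\le1.1$. Write $W_I=[\alpha,\beta]$. From $\partial_xA_t=-w$ and $\partial_xB_t=(x-t)w$, we obtain

$$\|A_t-A_t(b)\|_I\le1.1s\qquad\text{for all }t,\tag{EC.4}$$

$$7.2s^2\le B_t(b)\le8.8s^2,\qquad \|B_t-B_t(b)\|_I\le5.5s^2\qquad\text{for }t\in\{\alpha,\beta\}.\tag{EC.5}$$

For $t\ge\beta$, concavity gives $A_t(b)\ge3.6s$, so $A_t$ is dominant by (EC.4). In the same way, $-A_t$ is dominant for $t\le\alpha$. Property 1 follows from (EC.3).

For $t$ in the interior of $W_I$, we have $\|A_t\|_I\le4.4s+1.1s=5.5s$. Moreover,

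$$\|A_t\|_I-z(t)A_t=z(t)\big(\|A_t\|_I-A_t\big)+(1-z(t))\|A_t\|_I\in\mathcal C_I.$$

Integrate over $W_I$ and add $\|B_\alpha\|_I-B_\alpha$. This shows that $c-S_I\in\mathcal C_I$ for a constant $c\le44s^2+14.3s^2<64s^2$, which gives Property 2.

If $I$ is not active, then $z(t)$ equals a single $z_j$ in the interior of $W_I$. Hence

$$S_I-s^2=z_j(B_\beta-s^2)+(1-z_j)(B_\alpha-s^2).$$

Both brackets are dominant by (EC.5), because $7.2-1\ge5.5$. This is Property 3.

*Step 4: Periodic repetition.* Choose $N\in\mathcal N$ that separates $\tau=(\lfloor t_1\rfloor,\dots,\lfloor t_m\rfloor)$. The *parent* of a cell of length $s$ is the cell of length $8s$ that contains it.

If a cell of length $s$ is active, or has an active parent, then its index is within $39$ of some $t_j/s$. It is therefore at distance less than $40$ from $\tau_j/s$. Consequently:

$$\begin{gathered}\text{Cells of a given length that are active, or have an active parent,}\\ \text{have distinct indices modulo }N.\end{gathered}\tag{EC.6}$$

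For each length $s\le s_0$, define $F_s$ on $\mathbb Z\times\{0,1\}^m$ by

$$F_s(x,z)=\begin{cases}S_I(x+kNs,z),&\text{if }x+kNs\in I\text{ for some }k\in\mathbb Z\text{ and some active }I\text{ of length }s,\\ s^2,&\text{otherwise.}\end{cases}$$

By (EC.6), this is well defined. It has period $Ns$ in $x$.

Let $s<s_0$. We claim that $F_{8s}-F_s$ agrees with an element of $\mathcal C_I$ on *every* cell $I\subset\mathbb Z$ of length $s$. Let $I^+$ be the parent of $I$.

Suppose first that no translate of $I^+$ by a multiple of $8Ns$ is active. Then $F_{8s}=64s^2$ on $I$. On the same cell, $F_s$ is either $s^2$ or a translate of $S_{I'}$ for an active cell $I'$. Translation carries $\mathcal C_{I'}$ to $\mathcal C_I$, so the claim follows from Property 2.

Otherwise, since $F_{8s}-F_s$ has period $8Ns$, we may assume that $I^+$ itself is active. There are two cases.

- If $I$ is active, the difference is $S_{I^+}-S_I$, and Property 1 applies.
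- If $I$ is not active, then by (EC.6) neither is any translate of $I$ by a multiple of $Ns$. The difference is then $(S_{I^+}-S_I)+(S_I-s^2)$, and Properties 1 and 3 apply.

This proves the claim.

*Step 5: Telescoping.* On $I_0\times\{0,1\}^m$, write

$$S=(S-F_{s_0})+\sum_{s<s_0}(F_{8s}-F_s)+F_1,$$

where the sum runs over lengths. We show that each term is a non-negative combination of products of a generator (6) and a literal.

The first term lies in $\mathcal C_{I_0}$. This follows from (EC.2) and Property 1, together with Property 3 if $I_0$ is not active. On $I_0$, the polynomials $1\pm\xi^n$ are restrictions of generators with $s=s_0$.

For $F_{8s}-F_s$, take the representations from Step 4 on $8N$ consecutive cells of length $s$, and extend them with period $8Ns$. The periodic extension of $1\pm\xi^n$ from one such cell is a generator (6).

Finally, $F_1$ has period $N$, and for each $x$ it is a non-negative affine function of $z$. By Step 1, it has the required form with generators of length $s=1$.

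Thus (8) holds, and $(q,\bar q)\in P$. ∎

**Proof of Theorem 4.** The two inclusions follow from (8), Lemma 3 and Proposition 1. The cone $\mathcal K$ has

$$16d(L+1)\sum_{N\in\mathcal N}N=O\big(dm^3L^4\log(2mL)\big)$$

generators. We use $2m$ copies of it for each of $O(Kd^2L)$ cells. So the size is $O(\Sigma)$.

For the constructive statement, use the initial segment of primes from Lemma 4. The cells of Lemma 3 are found by testing (5) in rational arithmetic. It remains to write the equations (7) compactly.

On $I_0$, each polynomial of degree at most $d$ is an explicit linear combination of generators with $s=s_0$. Each of the $m+1$ identities in (7) therefore has the form $\sum_\psi c_\psi\psi=0$ on $I_0$. Here $\psi$ runs over the generators, and $c$ is affine in the variables. This identity is equivalent to $\Gamma c=0$, where

$$\Gamma_{\psi\psi'}=\sum_{x\in I_0}\psi(x)\psi'(x).$$

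The proof of Proposition 1 uses only lengths up to $s_0$, so we may drop the others. For two generators with lengths $s'\le s\le s_0$ and moduli $N'$, $N$, write

$$x=sx_1+s'x_2+x_3,\qquad 0\le x_2<s/s',\quad 0\le x_3<s'.$$

Fix the residues of $x_1$ and $x_2$ modulo $8NN'$. What remains is the sum of a polynomial over a product of three arithmetic progressions. The formulas for sums of powers evaluate it in polynomial time. ∎

**Proof of Lemma 5.** Rescale one of the intervals to $[0,1]$, and let $\pi$ be its polynomial. Since $|\pi|\le2$, Markov's inequality for polynomials gives $|\pi'''|\le16d^6$.

Every point lies in a subinterval of length $\delta^{1/3}$. On it, the second difference of $\pi$ with step $\delta^{1/3}/2$ is at most $4\delta$, because $h$ is concave. So $\pi''\le16\delta^{1/3}$ somewhere in that subinterval. Hence $\pi''\le32d^6\delta^{1/3}$ everywhere.

It follows that $\pi(t)+\delta+16d^6\delta^{1/3}t(1-t)$ is concave. It lies between $h$ and $h+e$, where $e=6d^6\delta^{1/3}$.

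Let $g$ be the least concave majorant of the $K$ closed arcs obtained in this way. It is continuous. Since $h+e$ is concave, we have $h\le g\le h+e$.

If $g$ touches an arc at two points, replacing $g$ by that arc between the points gives another concave majorant. By minimality, the contact set with each arc is therefore an interval. Between these intervals, $g$ is affine. So $g$ is a $(2K,d)$-spline.

Every $t\in[0,1]$ is within $1/D$ of an interior grid point $x$. By concavity, $|g'(x)|/D\le\omega(1/D)+e$. The same bound holds for $|g(x)-g(t)|$. Therefore $g_D(t)\le g(t)+2\omega(1/D)+2e$, which gives the result. ∎

## EC.3 Proofs for Section 3

**Proof of Theorem 1.** Apply Lemma 2(b) with $\delta=c\epsilon^4$. Then $K$ and $d$ are $O(\log(1/\epsilon))$, and $18d^6\delta^{1/3}\le\epsilon/2$ if $c=c(h)$ is small enough. By Hölder continuity, some $D$ with $\log D=O(\log(1/\epsilon))$ satisfies $2\omega(1/D)\le\epsilon/2$.

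Lemma 5 and Theorem 4 now give a polyhedron between $\mathcal V_h$ and $\mathcal V_{h+\epsilon}$. Intersect it with $\Delta_m\times\Delta_m$. By (3), the result has size $O(m^4\log^{10}(m/\epsilon))$. ∎

**Proof of Theorem 2.** Suppose $m=2$ and $\mathcal V_g\subseteq P\subseteq\mathcal V_{g+\eta}$. Then the projection of $P$ on $(q_1,\bar q_1)$ lies between the hypographs of $g$ and $g+\eta$. After affine rescaling, Lemmas 2(b) and 5 and Theorem 4 therefore give polyhedral approximations of $u$ and of $-\phi$.

Fix $\eta\in(0,1/2)$ and put $\Lambda=1/(\eta\,p_{\min}\min\{r,1\})$. We obtain a concave function $\tilde u$ and a convex function $\tilde\phi$ with

$$u\le\tilde u\le u+\eta,\qquad \phi-\eta r\le\tilde\phi\le\phi\quad\text{on }[\eta,1/p_{\min}].$$

The hypograph of $\tilde u$ and the epigraph of $\tilde\phi$ have size $O(\log^{10}\Lambda)$. For $\phi$, this uses that its values and its Lipschitz constant on the interval are $\Lambda^{O(1)}$.

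Define the polyhedron

$$\tilde{\mathcal Q}=\Big\{q\in\Delta_m:\ q\ge\eta p,\ \sum_ip_i\tilde\phi(q_i/p_i)\le r\Big\}.$$

By convexity, the map $q\mapsto(1-\eta)q+\eta p$ sends $\mathcal D_\phi(p,r)$ into $\tilde{\mathcal Q}$. It also sends $\tilde{\mathcal Q}$ into $\mathcal D_\phi(p,r)$, since $(1-\eta)(1+\eta)r\le r$. By (1) and the concavity of $h$, it lowers $\rho_{h,q}(y)$ by at most $\eta\operatorname{osc}(y)$. The worst-case evaluations over the two sets thus differ by at most this amount.

Let $R$ be as in Lemma 1, for $\tilde{\mathcal Q}$ and the $\eta$-accurate polyhedron of Theorem 1. Consider the linear program

$$\min\{c:\ a\in\mathcal A,\ \ v_i\le f_i(a),\ \ -y_i\le\tilde u(v_i)\ \ (i\in[m]),\ \ R(y)\le c\},$$

with each $v_i$ restricted to the domain of $u$.

For fixed $a$, the least feasible $y_i$ is within $\eta$ of $-u(f_i(a))$. The function $R$ is non-decreasing and $1$-Lipschitz in the maximum norm. Hence the least feasible $c$ is within $\eta(1+2\max u-2\min u)$ of the objective of (P), uniformly in $a$. Choose $\eta$ to make this error $\epsilon/2$. The size bound follows because $m\le1/p_{\min}$. ∎

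**Proof of Theorem 3.** Take $P$ from Theorem 4 with $g=h$, and intersect it with $\Delta_m\times\Delta_m$. Define $R$ as in Lemma 1, with $\mathcal Q=\{q\in\Delta_m:\|q-p\|_1\le r\}$, which has size $O(m)$.

Fix $y$. Form $q^*\in\mathcal Q$ by moving mass $r/2$, or as much as is available, from the smallest losses to a largest loss. Its entries are multiples of $1/D$. It maximizes all the probabilities $q(\{i:y_i>t\})$ over $\mathcal Q$ simultaneously.

The function $h_D$ is non-decreasing and equals $h$ on the grid. So for every feasible $(q,\bar q)$ and every set $J=\{i:y_i>t\}$,

$$\bar q(J)\le h_D(q(J))\le h_D(q^*(J))=h(q^*(J)).$$

The identity in (EC.1) gives $R(y)\le\rho_{h,q^*}(y)$. Together with the lower bound in Lemma 1, this shows that $R$ is exactly the worst-case evaluation. ∎

## EC.4 Proofs for Section 5

**Proof of Proposition 2.** We use a quantitative form of the fooling-set method. Choose $[\alpha,\beta]\subset(0,1)$ on which $h''\le-\gamma<0$. Put $n=\lfloor m/2\rfloor-1$ and $\theta=(\beta-\alpha)/n$. Label $2n+2$ of the states as $0,1,\dots,n,1',\dots,n',\infty$.

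For $(i,k)\in[n]^2$, order $n+2$ states as

$$0,\ 1,\dots,k-1,\ i',\ k+1,\dots,n,\ \infty.$$

Give them probabilities $\alpha,\theta,\dots,\theta,1-\beta$, and give all other states probability zero. With the greedy vector for this order, we obtain a point of $\mathcal U_h$.

For $(j,l)\in[n]^2$, put $x=\alpha+(l-1)\theta$ and $J=\{0,1,\dots,l-1,j'\}$. The inequality

$$\bar q(J)\le h(x)+h'(x)(q(J)-x)+\epsilon$$

is valid on $\mathcal U_{h+\epsilon}$. Let $M_{(j,l),(i,k)}$ be its slack at the point $(i,k)$. All these slacks are at most a constant $C$ depending on $h$.

On the diagonal, $J$ is an initial segment of the order and has mass $x+\theta$. The slack is then at least $\gamma\theta^2/2$.

Suppose instead that $i\ne j$ and $k\ge l$, or that $i=j$ and $k<l$. Then the states of $J$ with positive mass form an initial segment of mass $x$, and the slack equals $\epsilon$. For any two distinct indices $a,b\in[n]^2$, one of $M_{ab}$ and $M_{ba}$ is of this kind. Hence $M_{ab}M_{ba}\le C\epsilon$.

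Let an $\epsilon$-accurate polyhedron have size $T$. By Farkas' lemma, each of our slacks is a non-negative combination of the constant $1$ and the slacks of its $T$ inequalities. Thus $M_{ab}=\sum_{\ell=0}^TX_{a\ell}Y_{b\ell}$ with $X,Y\ge0$.

The vectors $v_a=\big(\sqrt{X_{a\ell}Y_{a\ell}/M_{aa}}\big)_{\ell}\in\mathbb R^{T+1}$ have unit length. For $a\ne b$, the Cauchy–Schwarz inequality gives

$$\langle v_a,v_b\rangle^2\le\frac{M_{ab}M_{ba}}{M_{aa}M_{bb}}\le\frac{4C\epsilon}{\gamma^2\theta^4}\le n^{-2},$$

provided $c_h$ is small enough. Their Gram matrix has trace $n^2$ and squared Frobenius norm at most $2n^2$. Its rank is therefore at least $n^2/2$, and so $T+1\ge n^2/2$. ∎

**Proof of Proposition 3.** We use the planar case of the main theorem of Averkov et al. (2018). Among any $2^n$ convex polygons in the unit square, with pairwise Hausdorff distances at least $\eta$, one has size $\Omega\big(\sqrt{n/\log(2n/\eta)}\big)$.

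Fix a smooth function $\chi\ge0$ supported in $(0,1)$, with $\chi_0=\chi(1/2)>0$ and with its first $k$ derivatives bounded by $1/2$. Put $n=\lfloor(\chi_0/(2\epsilon))^{1/k}\rfloor$. For $\sigma\in\{0,1\}^n$, define

$$h_\sigma(t)=\frac{3t-t^2}2+n^{-k}\sum_{i=1}^{n}\sigma_i\,\chi(nt-i+1).$$

Each $h_\sigma$ is a concave distortion whose first $k$ derivatives are bounded by $2$.

For each $\sigma$, project a smallest $\epsilon$-accurate polyhedron on $(q_1,\bar q_1)$. Projection does not increase size. The resulting polygon contains the graph of $h_\sigma$ and lies below that of $h_\sigma+\epsilon$.

If $\sigma_i=1$ and $\sigma'_i=0$, then $h_\sigma-h_{\sigma'}\ge2\epsilon$ at $t=(i-1/2)/n$. Since $h_{\sigma'}$ is $2$-Lipschitz, the two polygons have Hausdorff distance at least $\epsilon/\sqrt5$. The cited theorem now gives the stated bound. ∎
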